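# WHEN THE SIGMOID IS READ AS NOISE: A UNION-BOUND PROOF OF VALUE-MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of a survival loss can stand in for the concordance index (C-index) only if the distance between them is controlled. Anonymous (2027) control it for the sigmoid concordance loss (SCL). They give a computable bound valid for every score, and a uniform tolerance $2B\tau+O(e^{-\eta/\tau})$ at temperature $\tau$ when the score gap has density at most $B$ on $(-\eta,\eta)$. We derive both from one chain of inequalities between probabilities. The SCL is the misordering rate after logistic noise is added to the gap, so a union bound limits its excess over the true rate. Negating the score gives the other side. The proof needs no pointwise comparison of the sigmoid with a step, no separate treatment of ties, and only one cutoff. It also lowers the tolerance to $(\log 2)B\tau+e^{-\eta/\tau}$, and the constant $\log 2$ is optimal.

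## 1 INTRODUCTION

Survival models are often selected by their validation loss and then judged by their C-index (Harrell et al., 1982). Anonymous (2027), henceforth the source paper, call a loss *value-monotone* when the first number tracks the second to a stated tolerance. Their main theorem, Theorem 1, establishes this for the SCL. Its proof studies the difference between a sigmoid and a step function and integrates that difference against the law of the score gap.

We compare events instead. A sigmoid is a distribution function, so the SCL is the probability that a pair is misordered after a random perturbation. A correctly ordered pair becomes misordered only when the perturbation exceeds its gap, and every bound in the theorem estimates the probability of that event.

**Contributions.**

- We prove the theorem in the stronger form given in Appendix A.4 of the source paper, including its assumption-free bounds, from a single displayed chain.
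- We obtain the optimal leading constant, $(\log 2)B$, by the same argument. The source paper states $2B$ and remarks that $2(\log 2)B$ is available.

The original proof is already short, so the gain lies in the steps removed, which Section 4 lists. No result of the source paper, or of any other cited work, is used in our proofs.

## 2 RELATED WORK

**Smoothed concordance.** Steck et al. (2007) consider the sigmoid approximation to the C-index, and Chen et al. (2013) and Mayr & Schmid (2014) optimize it by boosting. Chen et al. (2026) state that its error is $O(\tau)$. The closest work is the source paper, which supplies the statement proved here and the simplest earlier proof of it that we know. The expectation that serves as its computable tolerance is also studied by Khandale (2026), as a proxy for the Bayes error.

**Smoothing as perturbation.** Reading a sigmoid as a threshold with logistic noise is the classical random-utility view of the logit model (McFadden, 1974). Replacing indicators by distribution functions underlies smoothed maximum score estimation (Horowitz, 1992) and smoothed rank regression (Brown & Wang, 2007; Heller, 2007). Taylor et al. (2008) and Ustimenko & Prokhorenkova (2020) smooth ranking metrics by perturbing the scores. The union bound we apply to the perturbation is the one familiar from textbook proofs of Slutsky's theorem.

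**Symmetric losses.** The identity $\sigma(u)+\sigma(-u)=1$ is the symmetry condition used by Ghosh et al. (2015) for robustness to label noise. Here it turns a one-sided bound into a two-sided one. All of these ingredients are known, and our contribution is their combination into a proof of this theorem.

## 3 VALUE-MONOTONICITY

**Setup.** A subject has covariates $X$, an observed time $T$ and an event indicator $\delta$. A pair $(i,j)$ is *comparable* when $T_i<T_j$ and $\delta_i=1$. Fix any probability law on comparable pairs. It may be a population law, an empirical law, or a censoring-weighted version of either. For a real-valued score $f$, write $Z=Z_f=f(X_i)-f(X_j)$ for the gap. With $\sigma(u)=1/(1+e^{-u})$ and $\tau>0$, the C-index and the SCL are

$$C(f)=\Pr(Z>0)+\tfrac12\Pr(Z=0),\qquad L_\tau(f)=\mathbb E\,\sigma(-Z/\tau).$$

The quantities to be bounded are the deviation and its supremum over a score class $\mathcal F$,

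$$\Delta_\tau(f)=L_\tau(f)-(1-C(f)),\qquad \varepsilon_\tau=\sup_{f\in\mathcal F}|\Delta_\tau(f)|.$$

We take the following definition and assumption from the source paper.

**Definition 1 (Value-monotonicity).** A loss $L$ is *$\varepsilon$-value-monotone* on $\mathcal F$ if some strictly decreasing $h$ satisfies $|L(f)-h(C(f))|\le\varepsilon$ for all $f\in\mathcal F$.

**Assumption A1.** For some $\eta>0$ and $B<\infty$, shared by all $f\in\mathcal F$, the law of $Z_f$ has a density at most $B$ on $(-\eta,\eta)$.

With $h(c)=1-c$, the SCL is $\varepsilon_\tau$-value-monotone.

**The noise.** Let $\xi$ be a standard logistic variable independent of the pair, so that $\Pr(\xi>u)=\sigma(-u)\le e^{-u}$. Its positive part has mean $\mathbb E\,\xi_+=\int_0^\infty\sigma(-u)\,du=\log 2$.

## 4 THE SIGMOID CONCORDANCE LOSS

**Theorem 1 (Value-monotonicity of the SCL).**

*(a) For every score $f$ and every $\tau>0$, whatever the law of the gap,*

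$$|\Delta_\tau(f)|\;\le\;\mathbb E\,\sigma(-|Z|/\tau)\;\le\;\inf_{k>0}\big\{\Pr(|Z|<k\tau)+e^{-k}\big\}.$$

*(b) Under A1, for every $f\in\mathcal F$ and every $\tau>0$,*

$$\mathbb E\,\sigma(-|Z|/\tau)\;\le\;2(\log 2)B\tau+e^{-\eta/\tau}.$$

*In particular $\varepsilon_\tau\le 2B\tau+e^{-\eta/\tau}$, so $L_\tau=1-C+O(\tau)$ uniformly on $\mathcal F$ as $\tau\to0$.*

*Proof.* Conditioning on $Z$ gives $L_\tau(f)=\Pr(Z<\tau\xi)$ and $\mathbb E\,\sigma(-|Z|/\tau)=\Pr(|Z|<\tau\xi)$. Since $1-C(f)\ge\Pr(Z<0)$, every $k>0$ satisfies

$$\Delta_\tau(f)\;\le\;\Pr(Z<\tau\xi)-\Pr(Z<0)\;\le\;\Pr(|Z|<\tau\xi)\;\le\;\Pr(|Z|<\tau\xi\le k\tau)+e^{-k}.\tag{1}$$

The second step holds because $Z<\tau\xi$ forces $Z<0$ or $|Z|<\tau\xi$, and the third because $\Pr(\xi>k)\le e^{-k}$.

(a) Replacing $f$ by $-f$ sends $L_\tau$ to $1-L_\tau$ and $C$ to $1-C$. It therefore negates $\Delta_\tau$ and fixes $|Z|$, so $|\Delta_\tau(f)|\le\Pr(|Z|<\tau\xi)$. The last probability in (1) is at most $\Pr(|Z|<k\tau)$.

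(b) Take $k=\eta/\tau$. Given $\xi$, the last event in (1) is either empty or confines $Z$ to a subinterval of $(-\eta,\eta)$ of length $2\tau\xi_+$. Its probability is thus at most $2B\tau\,\mathbb E\,\xi_+=2(\log 2)B\tau$. □

**What has been removed.** The proof in the source paper has three components that are absent here.

1. It forms the discontinuous error function $\sigma(-z/\tau)-\mathbf 1\{z<0\}$ and examines it on each side of zero, obtaining an exponential envelope and an exact modulus. Above, one inclusion of events and the symmetry $f\mapsto-f$ suffice.
2. It starts from a gap with a density and covers ties in a separate remark. Chain (1) holds as written for every law, including the discrete law of a validation set.
3. It splits the gap at $k\tau$ for (a), and then integrates the envelope against the gap density, with a second split, for (b). Above, a single cutoff on the noise serves both parts, and A1 is used only to bound the mass of an interval.

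The only calculus left is the mean of $\xi_+$, which involves neither the score nor the data.

**The optimal constant.** The second step of (1) enlarges the interval $[0,\tau\xi)$ to $(-\tau\xi,\tau\xi)$ in order to reach the computable bound. If only the uniform tolerance is wanted, as in the main-text statement of the source theorem, this is unnecessary, and the proof becomes one line with a better constant.

**Proposition 1 (Sharp tolerance).** *Under A1, $\varepsilon_\tau\le(\log 2)B\tau+e^{-\eta/\tau}$ for every $\tau>0$. For each $B,\eta>0$ there is a survival model and a score satisfying A1 with $\Delta_\tau(f)/\tau\to(\log 2)B$ as $\tau\to0$.*

*Proof.* By the union bound, and conditioning on $\xi$ in the middle term,

$$L_\tau(f)=\Pr(Z<\tau\xi)\le\underbrace{\Pr(Z<0)}_{\le\,1-C(f)}+\underbrace{\Pr(0\le Z<\tau\xi\le\eta)}_{\le\,B\tau\,\mathbb E\xi_+}+\underbrace{\Pr(\tau\xi>\eta)}_{\le\,e^{-\eta/\tau}}.\tag{2}$$

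Apply this to $f$ and to $-f$, whose gap obeys the same density bound. The extremal example is in Appendix A.1. □

**Reading the loss curve.** The two conclusions that the source paper draws from its theorem follow with the smaller tolerance.

**Proposition 2 (Certification and separation).**

*(i) If $f,f'\in\mathcal F$ and $L_\tau(f')<L_\tau(f)-2\varepsilon_\tau$, then $C(f')>C(f)$.*

*(ii) Let $\mathcal F=\{\alpha f_0:\alpha\ge1\}$. If $f_0$ satisfies A1, then $\varepsilon_\tau\le(\log 2)B\tau+e^{-\eta/\tau}$. If $f_0$ scores some event strictly below a member of its risk set in a sample, the Cox loss on that sample is not $\varepsilon$-value-monotone on $\mathcal F$ for any finite $\varepsilon$.*

*Proof sketch.* Part (i) is the triangle inequality. In (ii), scaling the score up lowers the effective temperature of the SCL, while one Cox term grows linearly. Details are in Appendix A.2. □

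**Which quantity is of order $\tau$.** After displaying (a), the source paper says that under A1 "the right-hand side" is at most $2B\tau+O(e^{-\eta/\tau})$. Its proof establishes this for the expectation in (a), as does our part (b). The phrase cannot refer to the infimum, which need not be $O(\tau)$ under A1 (Remark A1).

## 5 DISCUSSION

The proof assigns a meaning to each term of the tolerance. The leading term is the density bound times the mean positive displacement caused by the noise. The remainder is the chance that the noise leaves the window on which the density is controlled. Two-sidedness comes from the fact that reversing a score complements both the loss and the metric.

The logistic law enters only through its symmetry, the mean of its positive part and its tail. For any symmetric atomless $\xi$, the loss with summand $z\mapsto\Pr(\xi>z/\tau)$ has tolerance at most $B\tau\,\mathbb E\,\xi_++\Pr(\xi>\eta/\tau)$ under A1, again by (2). Uniform noise on $[-1,1]$ gives a ramp loss with tolerance at most $B\tau/4$ whenever $\tau\le\eta$.

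The limitation identified in the source paper remains. Shrinking a score toward zero drives the SCL to $1/2$ and leaves the C-index fixed, so a uniform guarantee needs some control of near ties.

## REFERENCES

Anonymous. When the loss stops tracking the metric: Value-monotonicity in deep survival prediction. Under review at ICLR, 2027.

Bruce M. Brown and You-Gan Wang. Induced smoothing for rank regression with censored survival times. *Statistics in Medicine*, 26(4):828–836, 2007.

Meixu Chen, Kai Wang, and Jing Wang. Value-monotonicity matters: A concordance loss for deep survival prediction. *arXiv:2607.16802*, 2026.

Yifei Chen, Zhenyu Jia, Dan Mercola, and Xiaohui Xie. A gradient boosting algorithm for survival analysis via direct optimization of concordance index. *Computational and Mathematical Methods in Medicine*, 2013.

Aritra Ghosh, Naresh Manwani, and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 160:93–107, 2015.

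Frank E. Harrell, Robert M. Califf, David B. Pryor, Kerry L. Lee, and Robert A. Rosati. Evaluating the yield of medical tests. *JAMA*, 247(18):2543–2546, 1982.

Glenn Heller. Smoothed rank regression with censored data. *Journal of the American Statistical Association*, 102(478):552–559, 2007.

Joel L. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3):505–531, 1992.

Shreyas Pradeepkumar Khandale. The calibration channel determines the Bayes-error proxy: An exact law for temperature-induced distortion. *arXiv:2607.18162*, 2026.

Andreas Mayr and Matthias Schmid. Boosting the concordance index for survival data: A unified framework to derive and evaluate biomarker combinations. *PLoS ONE*, 9(1):e84483, 2014.

Daniel McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, pp. 105–142. Academic Press, 1974.

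Harald Steck, Balaji Krishnapuram, Cary Dehing-Oberije, Philippe Lambin, and Vikas C. Raykar. On ranking in survival analysis: Bounds on the concordance index. In *Advances in Neural Information Processing Systems*, 2007.

Michael Taylor, John Guiver, Stephen Robertson, and Tom Minka. SoftRank: Optimizing non-smooth rank metrics. In *International Conference on Web Search and Data Mining*, 2008.

Aleksei Ustimenko and Liudmila Prokhorenkova. StochasticRank: Global optimization of scale-free discrete functions. In *International Conference on Machine Learning*, 2020.

## A REMAINING PROOFS

The proof of Theorem 1 is complete in Section 4 and uses nothing below.

### A.1 The constant is attained

Take independent uncensored subjects with $T$ exponential of rate $B$, covariate $X=T$, and score $f(x)=-x$. Given $T_i<T_j$, the gap $Z=T_j-T_i$ is exponential of rate $B$, by lack of memory. Hence $C(f)=1$, and A1 holds with constant $B$ for every $\eta$. By monotone convergence,

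$$\frac{\Delta_\tau(f)}{\tau}=B\int_0^\infty\sigma(-u)\,e^{-B\tau u}\,du\;\longrightarrow\;B\log 2\qquad(\tau\downarrow0).$$

This completes the proof of Proposition 1. □

**Remark A1 (The infimum need not be of order $\tau$).** In the same example, the infimum in Theorem 1(a) is $\inf_{k>0}\{1-e^{-Bk\tau}+e^{-k}\}$. For $\tau<1$ put $k_0=\frac12\log(1/\tau)$. When $k\le k_0$ the expression is at least $e^{-k_0}=\sqrt\tau$. When $k\ge k_0$ it is at least $1-e^{-Bk_0\tau}$, which is asymptotic to $\frac B2\tau\log(1/\tau)$. The infimum divided by $\tau$ therefore tends to infinity as $\tau\to0$.

### A.2 Certification and separation

The arguments for part (i) of Proposition 2 and for the Cox loss are those of the source paper, included for completeness.

(i) We have $C(f')-C(f)=L_\tau(f)-L_\tau(f')+\Delta_\tau(f')-\Delta_\tau(f)>2\varepsilon_\tau-2\varepsilon_\tau=0$.

(ii) Positive scaling preserves the sign of every gap, so $C(\alpha f_0)=C(f_0)$ and $\Delta_\tau(\alpha f_0)=\Delta_{\tau/\alpha}(f_0)$. The bound of Proposition 1 increases with the temperature and $\tau/\alpha\le\tau$, which proves the claim for the SCL.

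For a sample with event set $D$ and risk sets $R(i)=\{j:T_j\ge T_i\}$, the Cox loss is

$$L_{\mathrm{cox}}(f)=\frac1{|D|}\sum_{i\in D}\log\sum_{j\in R(i)}e^{f(X_j)-f(X_i)}.$$

Each logarithm is nonnegative because $i\in R(i)$. If $d=f_0(X_j)-f_0(X_i)>0$ for some $i\in D$ and $j\in R(i)$, then $L_{\mathrm{cox}}(\alpha f_0)\ge\alpha d/|D|\to\infty$. Since $h(C(\alpha f_0))$ is constant in $\alpha$ for every $h$, no finite tolerance exists. □
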